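# Where Do the Long Tails Come From? Tail Laws inside One Tensor of a Random Batch-Normalized Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-aware quantizers such as TINYSCRIPT assume that an activation tensor has a Weibull tail that lengthens with depth. The supporting theory describes one unit across redraws of the weights, whereas a quantizer sees the histogram of one tensor in one network.

We determine the tail of this histogram for fully connected batch-normalized networks at Gaussian initialization. The width $n$ tends to infinity, and the batch consists of $B$ nearly orthogonal inputs of equal norm, with $n\le B\le e^{O(n^{1/4})}$. We study depths at which the tail has formed but still carries a vanishing share of the variance.

For a class of activations that includes GELU, we find the exact exponent of the histogram down to frequencies $n^{-1+\delta}$. Up to constant factors in that exponent, the histogram has a Gaussian core and a Weibull tail. The shape is explicit and independent of depth ($0.492$ for GELU), and the scale grows exponentially with depth. ReLU is a critical case, and its first outlier appears at depth $(1+o(1))(c_*n/\log B)^{1/3}$, where $c_*\approx32.79$. In an explicit range where $\log B$ and the depth $L$ have order $n^{1/4}$, its tail is $\exp(-(1+o(1))c_*n/(L-\log_\gamma u)^3)$, where $\gamma^2=\pi/(\pi-1)$. We derive the resulting cost of uniform quantization.

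## 1. Introduction

The activations saved for the backward pass take up much of the memory used in training, and stochastic rounding is a standard way to shrink them. Its variance depends on the histogram of the tensor. A few large entries stretch a uniform grid and leave little resolution for the rest.

Fu et al. (2020) observed long tails in batch-normalized networks and built TINYSCRIPT, which fits a Weibull law before choosing its grid. They justify this model by a theorem of Vladimirova et al. (2019), according to which a unit at depth $l$ is sub-Weibull with parameter $l/2$. They then argue that deeper networks need more bits.

This argument has a gap. For one input, the units of a layer are independent Gaussians given the previous layer. Their heavy tail comes from a shared random scale, which a quantizer divides out. A long tail inside a tensor requires different samples to acquire very different scales in the same network. We therefore ask: *does depth create long tails inside a single tensor, and what is their law?*

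We answer this for fully connected networks with batch normalization (BN) at initialization. We take nearly orthogonal inputs of equal norm, so the tail is produced by the network. The batch satisfies $n\le B\le e^{O(n^{1/4})}$, and all results are asymptotic in the width $n$.

* **A Weibull law.** For expanding activations, a class containing GELU, we compute the tail exponent in a window of depths just below $\log n/(2\log\alpha)$. The Weibull shape is $2\log\alpha/\log(\alpha\gamma)$, where $\alpha$ and $\gamma$ are given by Gaussian integrals of the activation (Theorem 1).
* **A different law for ReLU.** We find the depth of the first outlier, including its constant. For batches of size $e^{\Theta(n^{1/4})}$ we also find the tail, at depths below $5.33\,n^{1/4}$ (Theorem 2).
* **Bits against depth.** In these ranges, with a polynomial batch size in the expanding case, a uniform per-tensor grid needs $\log_2\gamma$ more bits per layer. This is $0.266$ for GELU and $0.276$ for ReLU. Scaling each sample separately removes the growth (Theorem 3).

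## 2. Related Works

**Weibull-related Priors** Vladimirova et al. (2019; 2021) and Noci et al. (2021) describe the marginal law of a unit over random weights. In a plain ReLU network, the log-norm of a sample performs a random walk with steps of order $n^{-1/2}$ (Hanin & Nica, 2020), so the natural depth scale is $n$. We study the empirical law across a batch, and under BN its tail forms much earlier.

**Batch Normalization at Initialization** Yang et al. (2019) analyze the symmetric fixed point at infinite width and observe that rapidly growing activations break the symmetry. The factor $\pi/(\pi-1)$ appears as the rate of gradient explosion there and in Luther & Seung (2019). At finite width, Daneshmand et al. (2021) treat linear networks, and Joudaki et al. (2023) treat $B\lesssim\sqrt n$ under a mixing assumption.

The closest works are Labatie (2019) and Nachum et al. (2024). The first observes fat tails in deep BN networks experimentally. The second identifies recentering followed by ReLU as a mechanism by which one sample leaves the batch. It analyzes a simplified model, proves a stability result without rescaling, and remarks that a symmetric batch must wait for randomness to create an outlier. Theorem 2 computes this waiting time for full BN. We know of no earlier derivation of either tail law.

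**Quantization** Optimal grids can be computed for a given tensor (Ben-Basat et al., 2024). Geometric grids (Ramezani-Kebrya et al., 2021) and per-sample scales (Chen et al., 2020) are known remedies for outliers. Blumenfeld et al. (2019) study a different depth trade-off, in which the forward pass itself is quantized.

**Escape from Unstable States** The idea that early Gaussian noise determines the escape from an unstable point is classical (Suzuki, 1977). So are Koenigs linearization, minimum-action paths (Freidlin & Wentzell, 2012), and second moments under a change of measure. Our task is to justify these tools for $B\ge n$ samples that share all weights and interact through BN.

## 3. Methodology

### 3.1. Overview and Problem Formulation

The columns of $H^{(0)}$ are the $B$ inputs. For $l\ge0$ let
$$H^{(l+1)}=\phi\big(\mathrm{BN}(W^{(l)}H^{(l)})\big)\in\mathbb R^{n\times B}.$$
The weights are independent standard Gaussians. BN gives each row empirical mean $0$ and variance $1$.

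Let $K^{(l)}$ be the Gram matrix of the centered columns of $H^{(l)}$, divided by a scalar so that its trace is $B$. We study $Z^{(l)}$, the input of BN with its row means removed, divided by the square root of the same scalar. Up to centering and scaling, this is the tensor that TINYSCRIPT stores. Given the earlier layers, its rows are independent $\mathcal N(0,K^{(l)})$ vectors. Its tail is
$$N_l(u)=\frac1{nB}\,\#\{(c,i):|Z^{(l)}_{ci}|>u\}.$$

For each layer, write
$$q_i=K_{ii},\qquad r_i=\sqrt{q_i},\qquad x_i=\log q_i,\qquad \rho_{ij}=K_{ij}/(r_ir_j).$$
We call $r_i$ the *scale* of sample $i$. Put $\Lambda=\log B$ and $\varepsilon=\sqrt{\Lambda/n}$. Brackets $\langle\cdot\rangle$ denote averages over samples, and $g$ is standard normal. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Assumption 1.** *For fixed $\beta,C_0$, we have $n\le B\le\exp(\beta n^{1/4})$, $|K^{(0)}_{ii}-1|\le C_0\varepsilon^2$, and $|K^{(0)}_{ij}|\le C_0\varepsilon$ for $i\ne j$.*

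The input conditions hold for orthonormal inputs. They also hold w.h.p. for independent uniform points on a sphere of dimension at least $n$.

**Assumption 2.** *We have $\phi(z)=z^++\chi(z)$, where $z^+=\max(z,0)$ and $\chi$ is even and continuous. On $(0,\infty)$, $\chi$ is $C^2$ and the functions $\chi$, $(1+z)\chi'$, $z\chi''$ are bounded. Moreover $\phi(z)>0$ exactly when $z>0$, $m:=\mathbb E\phi(g)>0$, and $v:=\operatorname{Var}\phi(g)<1/2$.*

ReLU and GELU satisfy Assumption 2.

### 3.2. Modeling of Sample Scales

While most scales are close to one, centering subtracts approximately $m$ from every activation. This suggests the map
$$F(q)=\frac{\mathbb E(\phi(\sqrt q\,g)-m)^2}{v},\qquad f(x)=\log F(e^x),$$
which has $F(1)=1$. Appendix A proves that each $x_i$ follows $f$, up to martingale noise and a controlled error. Three constants govern this recursion:
$$\alpha=F'(1),\qquad \gamma=(2v)^{-1/2}>1,\qquad s^2=\frac{\mathbb E(\phi(g)-m)^4}{v^2}-1.$$
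Small deviations are multiplied by $\alpha$, large scales are multiplied by $\gamma$, and the noise near $q=1$ has variance $s^2/n$.

Call $\phi$ *expanding* if $F'>1$ on $[1,\infty)$ and $F<1$ on $[0,1)$.

**Proposition 1.** *Let $\phi$ satisfy Assumption 2 and be expanding, and put $\kappa=\log\alpha/(2\log\gamma)$. On a neighborhood of $[0,\infty)$ there is a smooth function $\psi$ with $\psi'>0$ and*
$$\psi\circ f=\alpha\psi,\qquad\psi(0)=0,\qquad\psi'(0)=1.$$
*It satisfies $\psi(x)\asymp\psi'(x)\asymp e^{\kappa x}$ for $x\ge1$. GELU is expanding, with $\alpha\approx1.0621$ and $\gamma^2\approx1.4466$.*

For ReLU,
$$F(q)=q+\frac{(\sqrt q-1)^2}{\pi-1},\qquad\alpha=1,\qquad\gamma^2=\frac\pi{\pi-1},\qquad s^2=\frac{(5\pi+2)(\pi-2)}{(\pi-1)^2}.$$

## 4. Analysis

Assumptions 1 and 2 apply throughout. The proofs are in the appendices.

### 4.1. Origin of the Weibull Tail

For an expanding activation, define
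$$A_l=\frac{n(\alpha^2-1)}{s^2\alpha^{2l}},\qquad A=A_L,\qquad J(u)=\frac12\min_{x\ge0}\big\{A\psi(x)^2+u^2e^{-x}\big\}.$$

**Theorem 1.** *Let $\phi$ be expanding, and let the depth $L=L(n)$ satisfy $A\to\infty$ and $A\le\Lambda$. Fix $\delta>0$. For deterministic sequences $r>1$ and $u>0$, the following hold w.h.p. at layer $L$.*

*(1) Put $I=A\psi(2\log r)^2/2$. If $I\to\infty$ and $I\le(1-\delta)\Lambda$, then the fraction of samples with $r_i>r$ is $e^{-(1+o(1))I}$. Also, $\max_ir_i\asymp(\Lambda/A)^{1/(4\kappa)}$.*

*(2) If $J(u)\to\infty$ and $J(u)\le(1-\delta)\log n$, then*
$$N_L(u)=\exp\big(-(1+o(1))J(u)\big).$$

*The exponent satisfies $J(u)\asymp u^2$ for $u\le\sqrt A$ and $J(u)\asymp(u/\lambda)^k$ for $u\ge\sqrt A$, where*
$$k=\frac{2\log\alpha}{\log(\alpha\gamma)},\qquad\lambda=A^{-1/(4\kappa)}\asymp\gamma^Ln^{-1/(4\kappa)}.$$

**Remark 1.** For GELU, $k\approx0.492$, inside the range $0<k\le1$ that TINYSCRIPT fits. Depth changes the scale and leaves the shape fixed. The window of depths has length of order $\log\log B$. The range of $u/\sqrt A$ covered by (2) is unbounded when $A=o(\log n)$.

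The mechanism is as follows. The first layers give each sample an approximately Gaussian seed $G_i$, and later layers turn a positive seed into $x_i\approx\psi^{-1}(G_i/\sqrt A)$. A large scale is therefore comparable to a power of a Gaussian variable.

### 4.2. The Critical Case of ReLU

For ReLU the formula for $k$ gives zero, and a different law appears. Let
$$c_*=\frac{\Gamma(1/4)^8(\pi-1)^4}{96\pi^2(5\pi+2)(\pi-2)}\approx32.79,\qquad T=\Big(\frac{c_*n}\Lambda\Big)^{1/3},\qquad \ell_*=\frac43\Big(\frac{3c_*}{2\log\gamma}\Big)^{1/4}\approx5.337.$$

**Theorem 2.** *Let $\phi$ be ReLU.*

*(1) Let $\tau$ be the first layer with $\max_ir_i\ge2$. Then $\tau/T\to1$ in probability.*

*(2) Let $B=\lfloor e^{\beta n^{1/4}}\rfloor$ and $L=\lfloor\ell n^{1/4}\rfloor$, where $(c_*/\beta)^{1/3}<\ell<\ell_*$. Fix $0<y<\ell-(c_*/\beta)^{1/3}$ and put $u=\gamma^{yn^{1/4}}$. Then w.h.p.*
$$N_L(u)=\exp\Big(-(1+o(1))\frac{c_*n}{(L-\log_\gamma u)^3}\Big),\qquad\max_ir_i(L)=\gamma^{(1+o(1))(L-T)}.$$

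**Remark 2.** Take $\beta=1$, $\ell=5$ and $y=1.6$. Since the empirical fourth moment is at least $u^4N_L(u)$, it exceeds $\exp(n^{1/4}/3)$ w.h.p. This happens although depth divided by width tends to zero.

### 4.3. Understanding Bits against Depth

Unbiased rounding of $z$ to its neighboring grid points $z_-\le z\le z_+$ has variance $(z_+-z)(z-z_-)$. Call a scheme *adequate* if its total variance on $Z=Z^{(L)}$ is at most $\|Z\|_F^2$. Its bit cost is the base-two logarithm of the number of intervals per grid. We compare the least adequate cost for three kinds of grid:

* $\mathsf b_{\rm uni}$ uses one uniform grid on $[-\|Z\|_\infty,\|Z\|_\infty]$, where $\|Z\|_\infty$ is the largest absolute entry.
* $\mathsf b_{\rm opt}$ uses one arbitrary grid.
* $\mathsf b_{\rm col}$ uses a separately scaled uniform grid for each sample. The one stored scale per sample is not counted.

**Theorem 3.** *The following hold w.h.p.*

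*(1) In the setting of Theorem 1, suppose $B\le n^{O(1)}$, and let the real number $L_0$ solve $A_{L_0}=\Lambda$. Then*
$$\mathsf b_{\rm uni}=(L-L_0)\log_2\gamma+\tfrac12\log_2\Lambda+O(1).$$

*(2) In the setting of Theorem 2(2), $\mathsf b_{\rm uni}=(1+o(1))(L-T)\log_2\gamma$.*

*(3) In both settings, $\mathsf b_{\rm opt}\le\log_2\mathsf b_{\rm uni}+O(1)$ and $\mathsf b_{\rm col}\le\frac12\log_2\Lambda+O(1)$.*

**Remark 3.** In these ranges, the linear growth of bits suggested by Remark 2 of Fu et al. holds for uniform grids. The saving from non-uniform grids, which they estimate at about one bit, is unbounded.

## 5. Conclusion and Possible Future Works

In the random networks studied here, BN amplifies finite-width noise into long tails inside one tensor. The tail is of Weibull type for expanding activations and follows a cubic law for ReLU.

The results are asymptotic, and we report no experiments. They stop before the outliers carry a constant share of the variance, when they begin to change the batch statistics. That later regime remains open, as do convolutional and residual architectures, gradient tensors, and trained weights.

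## References

Ben-Basat, R., Ben-Itzhak, Y., Mitzenmacher, M., and Vargaftik, S. Optimal and near-optimal adaptive vector quantization. arXiv:2402.03158, 2024.

Blumenfeld, Y., Gilboa, D., and Soudry, D. A mean field theory of quantized deep networks: The quantization-depth trade-off. *NeurIPS*, 2019.

Chen, J., Gai, Y., Yao, Z., Mahoney, M., and Gonzalez, J. A statistical framework for low-bitwidth training of deep neural networks. *NeurIPS*, 2020.

Daneshmand, H., Joudaki, A., and Bach, F. Batch normalization orthogonalizes representations in deep random networks. *NeurIPS*, 2021.

Freidlin, M. and Wentzell, A. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

Fu, F., Hu, Y., He, Y., Jiang, J., Shao, Y., Zhang, C., and Cui, B. Don't waste your bits! Squeeze activations and gradients for deep neural networks via TinyScript. *ICML*, 2020.

Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.*, 2020.

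Joudaki, A., Daneshmand, H., and Bach, F. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076, 2023.

Koenigs, G. Recherches sur les intégrales de certaines équations fonctionnelles. *Ann. Sci. École Norm. Sup.*, 1884.

Labatie, A. Characterizing well-behaved vs. pathological deep neural networks. *ICML*, 2019.

Luther, K. and Seung, H. S. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

Nachum, I., Bondaschi, M., Gastpar, M., and Khina, A. Batch normalization decomposed. arXiv:2412.02843, 2024.

Noci, L., Bachmann, G., Roth, K., Nowozin, S., and Hofmann, T. Precise characterization of the prior predictive distribution of deep ReLU networks. *NeurIPS*, 2021.

Ramezani-Kebrya, A., et al. NUQSGD: Provably communication-efficient data-parallel SGD via nonuniform quantization. *JMLR*, 2021.

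Suzuki, M. Scaling theory of transient phenomena near the instability point. *J. Stat. Phys.*, 1977.

Vladimirova, M., Verbeek, J., Mesejo, P., and Arbel, J. Understanding priors in Bayesian neural networks at the unit level. *ICML*, 2019.

Vladimirova, M., Arbel, J., and Girard, S. Bayesian neural network unit priors and generalized Weibull-tail property. arXiv:2110.02885, 2021.

Yang, G., Pennington, J., Rao, V., Sohl-Dickstein, J., and Schoenholz, S. A mean field theory of batch normalization. *ICLR*, 2019.

## A. Reduction to a Scalar Recursion

Implicit constants depend on $\phi,\beta,C_0$ and on parameters declared fixed. Error terms are uniform over samples and layers. Note that $\varepsilon\lesssim n^{-3/8}$ and $F(q)\asymp1+q$. Also $\phi(z)=z/2+\phi_e(z)$, where $\phi_e$ and $z\phi_e'(z)$ are even and Lipschitz.

We use two consequences of the Hermite expansion. If $g,g'$ are jointly Gaussian and standard with correlation $\rho$, then
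$$|\operatorname{Cov}(h(g),\tilde h(g'))|\le|\rho|\operatorname{sd}(h)\operatorname{sd}(\tilde h).$$
If $h$ is even, $|\rho|$ can be replaced by $\rho^2$, and $\|\mathbb E[h(g)\mid g']-\mathbb Eh\|_2\le\rho^2\operatorname{sd}(h)$.

Let $\mathcal F_l$ be generated by $W^{(0)},\dots,W^{(l-1)}$. Write $Z^{(l)}_{ci}=r_i(l)g_{ci}(l)$ and define
$$\xi_i(l)=\frac1n\sum_c\omega_{q_i(l)}(g_{ci}(l)),\qquad\omega_q(g)=\frac{(\phi(\sqrt q\,g)-m)^2}{vF(q)}-1.$$
The function $\omega_q$ is centered, and $|\omega_q(g)|\lesssim1+g^2$ uniformly in $q$. Hence the $\xi_i(l)$ are martingale differences, and for small $|\theta|$,
$$\mathbb E[e^{n\theta\xi_i(l)}\mid\mathcal F_l]\le e^{Cn\theta^2}.\tag{1}$$
In particular, $\sqrt n\,\xi_i(l)$ has bounded moments of every order, and $|\xi_i(l)|\lesssim\varepsilon$ except with probability $B^{-10}$.

Put $d_i(l)=\min(1,\max_{j\le l}|x_i(j)|)$ and $q_{\min}=\frac12\inf F>0$. Call layer $l$ **$\eta$-regular** if
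$$\min_iq_i\ge q_{\min},\qquad\langle qd^2\rangle\le\eta,\qquad|\rho_{ij}|\le C_1(d_id_j+\eta^{2/3})\quad(i\ne j).$$
The constant $C_1$ is chosen in Lemma 2.

**Lemma 1.** *There are $\vartheta\in(0,1)$ and $C_2$, independent of $C_1$, with the following property. Let $\varepsilon^{3/2}\le\eta=o(1)$, let $n$ be large, and let layer $l$ be $\eta$-regular. With conditional probability at least $1-n^{-2}$, for all $i$,*
$$x_i(l+1)=f(x_i(l))+\xi_i(l)+O(\eta),\tag{2}$$
*and, for all $i\ne j$ with $|\rho_{ij}(l)|\le1/2$,*
$$|\rho_{ij}(l+1)|\le\vartheta|\rho_{ij}(l)|+\rho_{ij}(l)^2+C_2\big(d_i(l)d_j(l)+\eta^{2/3}\big).\tag{3}$$

*Proof.* Condition on $\mathcal F_l$. Call $(i,j)$ admissible if $i=j$ or $|\rho_{ij}|\le1/2$.

**Step 1: the spectrum.** Samples with $q_i>e$ have $d_i=1$, so their values $q_i/B$ sum to at most $\eta$. Also $1/B\le\varepsilon^2\le\eta^{4/3}$. Separating diagonal and off-diagonal terms gives
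$$c_i:=\frac1B\sum_jq_j\rho_{ij}^2\lesssim\eta,\qquad V:=\frac{\|K\|_F^2}{B^2}\lesssim\frac1B+\eta^2+\eta^{4/3}\lesssim\eta^{4/3}.$$
The top eigenvalue $\lambda_1$ of $K/B$ therefore satisfies $\lambda_1\le\sqrt V\lesssim\eta^{2/3}$.

**Step 2: the batch statistics.** Let $z=(r_ig_i)_i$ be one row, so $\langle z\rangle=0$. Put $\sigma^2=\langle z^2\rangle$, $m_1=\mathbb Eg\phi'(g)$, and
$$\Delta=\big(\sigma^2-1,\ \langle\phi(z)\rangle-m,\ \langle z\phi'(z)\rangle-m_1\big).$$
The linear part of $\phi$ cancels. Thus each coordinate is $\langle h(z)\rangle-\mathbb Eh(g)$ for an even $h$ with $\|h(r_jg)\|_2\lesssim q_j$.

For any smooth function $P$ on $(0,\infty)$ with $|P(q)|\lesssim1+q$, Taylor expansion and $\langle q\rangle=1$ give
$$|\langle P(q)\rangle-P(1)|\lesssim\langle qd^2\rangle\le\eta.\tag{4}$$
Hence $|\mathbb E\Delta|\lesssim\eta$. The Hermite bound shows that each coordinate of $\Delta$ has variance $O(V)$.

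For admissible $(i,j)$, the projection of $g_t$ onto the span of $g_i,g_j$ has variance at most $2(\rho_{it}^2+\rho_{jt}^2)$. So $\|\mathbb E[\Delta\mid g_i,g_j]-\mathbb E\Delta\|_2\lesssim c_i+c_j$. Finally, $\sigma,\Delta_2,\Delta_3$ are $O(\sqrt{\lambda_1})$-Lipschitz functions of a standard Gaussian vector. For every fixed $p$ we obtain
$$\|\mathbb E[\Delta\mid g_i,g_j]\|_2\lesssim\eta,\qquad\|\Delta\|_2\lesssim\eta^{2/3},\qquad\|\Delta\|_p\lesssim\eta^{1/3}.\tag{5}$$

The eigenvalues of $K/B$ sum to one, so $\mathbb Ee^{-t\sigma^2}\le(1+2t\lambda_1)^{-1/(2\lambda_1)}$ for $t\ge0$. Since $\lambda_1\to0$, integration against $t^{p/2-1}$ shows that every fixed moment of $1/\sigma$ is bounded.

**Step 3: freezing the statistics.** The centered output of the row is $y_i=\phi(z_i/\sigma)-\langle\phi(z/\sigma)\rangle$. Let $y_i^\circ=\phi(z_i)-m$, and let $\Pi$ denote a sufficiently large fixed power of $\sigma+1/\sigma$. Taylor expansion in $\sigma^2$ gives
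$$y_i=y_i^\circ-\tfrac12(z_i\phi'(z_i)-m_1)\Delta_1-\Delta_2+O\big(\Pi(1+|z_i|)|\Delta|^2\big).$$
Put $\Theta=1+g_i^2+g_j^2$. Since $|\Delta|\lesssim1+\sigma^2$,
$$R_{ij}:=\frac{y_iy_j-y_i^\circ y_j^\circ}{r_ir_j}=h_{ij}(g_i,g_j)\cdot\Delta+O(\Pi\Theta|\Delta|^2),\qquad|h_{ij}|\lesssim\Theta,$$
and also $|R_{ij}|\lesssim\Pi\Theta|\Delta|$. For admissible pairs, (5) gives $|\mathbb ER_{ij}|\lesssim\eta$. Here the remainder is bounded by $\|\Pi\Theta\|_4\|\Delta\|_4\|\Delta\|_2$.

Let $\Omega$ be the event $\Pi|\Delta|\le n^{1/10}$. The moment bounds give $\mathbb P(\Omega^c)\le n^{-20}$, so truncation to $\Omega$ changes the mean of $R_{ij}$ by $o(\eta)$. For all integers $p\ge2$, Cauchy–Schwarz gives
$$\mathbb E|R_{ij}1_\Omega|^p\le C^p\,p!\,n^{(p-2)/10}\eta^{2/3}.$$
By Bernstein's inequality, the truncated average over the $n$ rows deviates from its mean by $O(\eta^{1/3}\varepsilon+n^{1/10}\varepsilon^2)=O(\eta)$, except with probability $B^{-10}$. The event $\Omega$ does not depend on $(i,j)$. A union bound therefore gives, for all admissible pairs,
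$$\hat K_{ij}:=\frac1n\sum_cy_{ci}y_{cj}=\frac1n\sum_cy^\circ_{ci}y^\circ_{cj}+O(\eta r_ir_j).\tag{6}$$

**Step 4: the new Gram matrix.** By (6), $\hat K_{ii}=vF(q_i)(1+\xi_i+O(\eta))$. By (4), $\mathbb E\langle(y^\circ)^2\rangle=v+O(\eta)$. The square root of $\langle(y^\circ)^2\rangle$ is $O(\eta^{1/3})$-Lipschitz, so its square, after centering, has sub-exponential norm $O(\eta^{1/3})$. Bernstein's inequality gives $\langle\hat K_{ii}\rangle=v+O(\eta)$, except with probability $B^{-10}$. Dividing and taking logarithms proves (2), because $\xi_i^2\lesssim\varepsilon^2\le\eta$.

For (3), write $m(q)=\mathbb E\phi(\sqrt q\,g)$. Then
$$\mathbb Ey_i^\circ y_j^\circ=\tfrac14r_ir_j\rho_{ij}+\operatorname{Cov}(\phi_e(z_i),\phi_e(z_j))+(m(q_i)-m)(m(q_j)-m).$$
After division by $v\sqrt{F(q_i)F(q_j)}$, the three terms are bounded by $\vartheta|\rho_{ij}|$, $\rho_{ij}^2$ and $Cd_id_j$, where $\vartheta=\sup_qq/(4vF(q))$.

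To see that $\vartheta<1$, note that $vF(q)=q/4+\mathbb E(\phi_e(\sqrt q\,g)-m)^2$. The ratio defining $\vartheta$ is thus below one for each $q$, and it tends to $0$ at zero and to $1/2$ at infinity.

Sampling contributes $O(\varepsilon)$ to the new correlation, with a constant independent of $C_1$, and $\varepsilon\le\eta^{2/3}$. The remaining $O(\eta)$ error is $o(\eta^{2/3})$. This proves (3). ∎

**Lemma 2.** *The constant $C_1$ can be chosen so that the following holds. Fix a horizon $\bar L\le n$ and a nondecreasing deterministic sequence $\varepsilon^{3/2}\le\eta_l=o(1)$. Let $\zeta$ be the first $l\le\bar L$ that is not $\eta_l$-regular, or $\infty$ if there is none. Then w.h.p.:*

* *$|\xi_i(l)|\lesssim\varepsilon$ for all $i$ and $l\le\bar L$;*
* *(2) holds with $\eta=\eta_l$ for all $l<\zeta\wedge\bar L$;*
* *if $\zeta<\infty$, then $\langle qd^2\rangle>\eta_\zeta$ at layer $\zeta$.*

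*Proof.* A union bound gives the first two claims and (3) before $\zeta$. The lower bound on $q_i$ persists by (2).

Set $\rho_0=(1-\vartheta)/2$, $C_3=\max(C_2/\rho_0,2C_0)$ and $C_1=C_3/\rho_0$. Fix $i\ne j$ and $l\le\zeta\wedge\bar L$, and put $w=d_i(l)d_j(l)+\eta_l^{2/3}$. This quantity is no smaller than its earlier values. If $C_3w\le\rho_0$, induction using (3) gives $|\rho_{ij}|\le C_3w$ at every layer up to $l$. Otherwise $|\rho_{ij}(l)|\le1\le C_1w$. So only the condition on $\langle qd^2\rangle$ can fail. ∎

The next lemma turns the probability of a rare path into a count in one network.

**Lemma 3.** *Let $\theta_i(l)$, $l<\bar L$, be $\mathcal F_l$-measurable, with $|\theta_i(l)|\le\bar\theta_l=o(1)$ for deterministic $\bar\theta_l$. Suppose that $\theta_i(l)\ne0$ implies $x_i(l)=o(1)$. Define*
$$D_i=\prod_l\frac{e^{n\theta_i(l)\xi_i(l)}}{\mathbb E[e^{n\theta_i(l)\xi_i(l)}\mid\mathcal F_l]},\qquad d\mathbb Q_i=D_i\,d\mathbb P,\qquad I=\frac{ns^2}2\sum_l\bar\theta_l^2.$$

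*(a) We have $\mathbb ED_i=1$ and $\log D_i=n\sum_l[\theta_i\xi_i-(1+o(1))s^2\theta_i^2/2]$. Under $\mathbb Q_i$, the variable $\xi_i(l)$ has conditional mean $(1+o(1))s^2\theta_i(l)$ and conditional variance $O(1/n)$.*

*(b) Suppose also that $I\to\infty$, that $I\le(1-\delta)\Lambda$ for a fixed $\delta>0$, and that $\theta_i(l)\theta_j(l)\ne0$ implies $\rho_{ij}(l)=o(1/\Lambda)$ for $i\ne j$. If $\min_i\mathbb Q_i(\mathcal G_i)\to1$, then w.h.p. at least $Be^{-(1+o(1))I}$ of the events $\mathcal G_i$ occur.*

*Proof.* Part (a) follows by expanding the log moment generating function of $\omega_q$, whose variance tends to $s^2$ as $q\to1$.

For (b), under $\mathbb Q_i$ the variable $\log D_i$ is a predictable sum of size at most $(1+o(1))I$ plus a martingale of variance $O(I)$. We may therefore shrink $\mathcal G_i$ so that $D_i\le e^{(1+o(1))I}=o(B)$ on it, while keeping $\mathbb Q_i(\mathcal G_i)\to1$.

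The factor that one row contributes to $D_i$ has conditional mean one and variance $O(\bar\theta_l^2)$. The Hermite bound gives, for $i\ne j$,
$$\mathbb ED_iD_j\le\prod_l\big(1+\bar\theta_l^2\,o(1/\Lambda)\big)^n=1+o(1).$$
Thus $Y=\langle D_i1_{\mathcal G_i}\rangle$ satisfies $\mathbb EY\to1$ and $\mathbb EY^2\le1+o(1)$. So $Y\to1$ in probability, and the bound on $D_i$ gives the count. ∎

## B. Expanding Activations

### B.1. Proof of Proposition 1

The Gaussian integral $F$ is analytic on $(0,\infty)$. By Koenigs (1884), an analytic map with $f(0)=0$ and $f'(0)=\alpha>1$ has a local analytic solution of $\psi\circ f=\alpha\psi$ with $\psi'(0)=1$. Since $f'>0$ and $f(x)>x$ for $x>0$, the equation extends $\psi$ to the positive half-line, with $\psi'>0$.

As $q\to\infty$, Assumption 2 gives $vF(q)=q/2+O(\sqrt q)$ and $vF'(q)=1/2+O(q^{-1/2})$. Hence
$$f(x)=x+2\log\gamma+O(e^{-x/2}),\qquad f'(x)=1+O(e^{-x/2}).$$
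Write $x\ge1$ as an iterate $f^j(y)$ with $y\in[1,f(1))$. The errors are summable along the orbit, so $x=2j\log\gamma+O(1)$ and $(f^j)'(y)\asymp1$. Both $\psi(x)$ and $\psi'(x)$ are then comparable to $\alpha^j\asymp e^{\kappa x}$.

For GELU, $\phi(z)=z\,\mathbb P(g\le z)$, put $t=q/(1+q)$ and $w=(1+2q)^{-1/2}$. Gaussian integration by parts gives
$$m(q)=\frac q{\sqrt{2\pi(1+q)}},\qquad\Xi(q):=\mathbb E\phi(\sqrt q\,g)^2=q\Big(\frac14+\frac{\arcsin t}{2\pi}+\frac{tw}\pi\Big),$$
$$\Xi'(q)=\frac12+\frac{w-\arctan w+tw^3/2-w(1-t)^2}\pi.$$
In particular,
$$v=\tfrac13+\tfrac1{2\sqrt3\pi}-\tfrac1{4\pi}\approx0.34564,\qquad\alpha v=\tfrac13+\tfrac5{6\sqrt3\pi}-\tfrac3{8\pi}\approx0.36711.$$

For $q\ge1$ we have $t\ge1/2$, $(1-t)^2\le3w^2/4$ and $w^2\le1/3$. Thus $\Xi'\ge1/2-w^3/(2\pi)>0.469$. Since $m(q)$ is concave,
$$vF'(q)=\Xi'(q)-2m\,m'(q)>0.469-\tfrac3{8\pi}>v.$$

For $q<1$, concavity gives $m(q)\ge qm$. The ratio $\Xi(q)/q$ is increasing, since its derivative is $tw(1-t+w^2/2)/(\pi q)$. Hence $vF(q)\le q(v-m^2)+m^2<v$. ∎

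### B.2. Proof of Theorem 1

Apply Lemma 2 with $\bar L=L=O(\log n)$ and
$$\eta_l=\varepsilon^{3/2}+A^{1/4}\alpha^{2l}/n.$$
Then $\sum_{l\le L}(\varepsilon+\eta_l)=o(1)$. Define
$$G_i(l)=\frac{\sqrt{n(\alpha^2-1)}}s\sum_{j<l}\alpha^{-j-1}\xi_i(j).$$

**Step 1: linearization.** Choose a small $x_->0$ such that $\psi\circ f=\alpha\psi$ on a neighborhood of $[-x_-,\infty)$ and $\sup_{x\le-x_-}f(x)<-x_-$. This is possible because $\alpha>1$ and $F<1$ on $[0,1)$. Say that a sample *sinks* when $x_i<-x_-$. By (2), it then stays sunk through layer $L\wedge\zeta$.

Until it sinks, let $w(l)=\psi(x_i(l))$. Proposition 1 gives $|\psi'-1|\lesssim|\psi|$, so (2) becomes
$$w(l+1)=\alpha w(l)\big(1+O(\varepsilon+\eta_l)\big)+\xi_i(l)+O(\eta_l).$$
Let $P_l=1+o(1)$ be the product of the first $l$ factors in parentheses. Then
$$\frac{w(l)}{\alpha^lP_l}=w(0)+\sum_{j<l}\frac{\xi_i(j)+O(\eta_j)}{\alpha^{j+1}P_{j+1}}.$$
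We have $P_{j+1}=1+O((j+1)(\varepsilon+\eta_j))$. So the right side differs from $\sum_{j<l}\alpha^{-j-1}\xi_i(j)$ by
$$O\big(\varepsilon^{3/2}+A^{1/4}\alpha^L/n\big)=O\big(n^{-1/2}(n^{-1/16}+A^{-1/4})\big).$$
Therefore, for $l\le L\wedge\zeta$, up to and including the sinking time,
$$\sqrt{A_l}\,\psi(x_i(l))=(1+o(1))G_i(l)+o(1).\tag{7}$$

**Step 2: regularity persists.** The variable $G_i^*=\max_l|G_i(l)|$ has bounded moments of every order. In the range of (7), we have $|x|\lesssim|\psi(x)|$ and $e^x\lesssim1+|\psi(x)|^{1/\kappa}$. Hence
$$q_i(l)d_i(l)^2\lesssim A_l^{-1}(1+G_i^*)^{2+1/\kappa}.$$
This also holds after sinking: then $q_id_i^2\le1$, while (7) at the sinking time gives $1+G_i^*\gtrsim\sqrt{A_l}$.

By Markov's inequality, $\langle(1+G^*)^{2+1/\kappa}\rangle\le A^{1/8}$ w.h.p. Thus $\langle qd^2\rangle<\eta_l$ for $l\le L\wedge\zeta$, and Lemma 2 gives $\zeta=\infty$.

**Step 3: the seeds.** Choose $l_0$ with $\alpha^{l_0}\asymp n^{1/7}$, so $l_0<L$, and put $G_i=G_i(l_0)$. For $l\le l_0$, (7) gives $|x_i(l)|\lesssim n^{1/7}\varepsilon=o(n^{-1/5})$. For $l\ge l_0$,
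$$|G_i(l)-G_i|\lesssim n^{-1/7}\sqrt\Lambda=o(1).$$
In particular, a sample that sinks has $G_i<0$. Taking positive parts in (7) gives, for every sample,
$$\sqrt A\,\psi(x_i(L)^+)=(1+o(1))G_i^++o(1).\tag{8}$$

For $0\le h\le2\sqrt\Lambda$, apply Lemma 3 with
$$\theta_i(l)=\frac hs\sqrt{\frac{\alpha^2-1}n}\,\alpha^{-l-1}\qquad(l<l_0).$$
Switch this tilt off once $l\ge\zeta$ or $d_i(l)>n^{-1/5}$, and let $\tilde G_i$ be the correspondingly stopped seed. W.h.p. no sample is stopped, so $\tilde G_i=G_i$ for all $i$.

Part (a) gives $\mathbb Ee^{h\tilde G_i}\le e^{(1+o(1))h^2/2}$. Uniformly in this range of $h$,
$$\mathbb P(\tilde G_i>h)\le e^{-(1-o(1))h^2/2}.\tag{9}$$

While two tilts are active, regularity gives $|\rho_{ij}|\lesssim n^{-2/5}+n^{-3/8}=o(1/\Lambda)$. Let $h\to\infty$ with $h^2/2\le(1-\delta)\Lambda$. Use the tilt with parameter $(1+\delta')h$, for a small fixed $\delta'$. Let $\mathcal G_i$ be the event that sample $i$ is stopped or $\tilde G_i>h$.

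Under $\mathbb Q_i$, the martingale part of $\tilde G_i$ has variance $O(1)$. Without stopping, its predictable part is $(1+\delta'+o(1))h$. So $\mathbb Q_i(\mathcal G_i)\to1$. Lemma 3(b), together with (9) and Markov's inequality, yields w.h.p.
$$\langle1\{G_i>h\}\rangle=e^{-(1+o(1))h^2/2},\qquad\max_iG_i\asymp\sqrt\Lambda.\tag{10}$$
Part (1) of the theorem follows from (8), (10) and Proposition 1.

**Step 4: the entries.** Fix a small $\delta'>0$ and write $J=J(u)$. By the definition of $J$ and (8),
$$\tfrac12u^2e^{-x_i^+}\ge(1-3\delta')\big(J-\tfrac12A\psi(x_i^+)^2\big)\ge(1-3\delta')J-\tfrac12(1-2\delta')(G_i^+)^2-1.$$
Since $\mathbb P(|g|>t)\le e^{-t^2/2}$,
$$\mathbb E[N_L(u)\mid\mathcal F_L]\le e^{1-(1-3\delta')J}\big\langle e^{(1-2\delta')(G_i^+)^2/2}\big\rangle.$$
The last average is bounded in probability: restrict to $\tilde G_i\le2\sqrt\Lambda$ and integrate (9). Markov's inequality gives $N_L(u)\le e^{-(1-4\delta')J}$ w.h.p.

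For the lower bound, let $x_*$ attain the minimum defining $J$, and put
$$h=(1+\delta')\sqrt A\,\psi(x_*)+\delta'\sqrt J.$$
By (8) and (10), a fraction at least $\exp(-A\psi(x_*)^2/2-O(\delta')J)$ of the samples have $x_i>x_*$.

Given $\mathcal F_L$, the $n$ entries of each such sample are independent. Each exceeds $u$ in absolute value with probability at least
$$p=\exp\big(-u^2e^{-x_*}/2-o(J)\big)\ge n^{-1+\delta/2}.$$
Each sample thus has at least $np/2$ such entries with probability $1-o(1)$. By Markov's inequality, at least half of the samples do so w.h.p. Hence $N_L(u)\ge e^{-(1+O(\delta'))J}$, which proves part (2).

Finally, with $t=u/\sqrt A$,
$$2J/A=\min_{x\ge0}\{\psi(x)^2+t^2e^{-x}\}.$$
This is comparable to $t^2$ for $t\le1$. For $t\ge1$, balancing $e^{2\kappa x}$ against $t^2e^{-x}$ shows that it is comparable to $t^{4\kappa/(1+2\kappa)}=t^k$. Since $A^{1-k/2}=\lambda^{-k}$, the stated form follows. ∎

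## C. Proof of Theorem 2

For ReLU, $f(x)=x+b(x)$, where
$$b(x)=\log\Big(1+\frac{(1-e^{-x/2})^2}{\pi-1}\Big)=ax^2+O(|x|^3),\qquad a=\frac1{4(\pi-1)}.$$
The function $b$ is nonnegative. On $[0,\infty)$ it increases to $2\log\gamma$, with an exponentially small gap. Let
$$\Gamma_0=\int_0^\infty\frac{dy}{\sqrt{1+y^4}}=\frac{\Gamma(1/4)^2}{4\sqrt\pi},\qquad\text{so that}\qquad c_*=\frac{\Gamma_0^4}{6a^2s^2}.$$

Note that $\Lambda\lesssim T$ and $\varepsilon^2=c_*T^{-3}$. Fix a horizon $\bar L\asymp T$. Apply Lemma 2 with the constant sequence $\eta=\delta_n/T^2$, where $\delta_n=\Lambda^{-1/5}$. This exceeds $\varepsilon^{3/2}\asymp T^{-9/4}$ for large $n$.

### C.1. Noise and Escape

Let $S_i^*=T\max_{l\le\bar L}|\sum_{j<l}\xi_i(j)|$. W.h.p.,
$$\max_iS_i^*\lesssim1,\qquad\langle1\{S_i^*>\delta_n\}\rangle\le\delta_n^2,\qquad\max_i\sum_{l<\bar L}\xi_i(l)^2\lesssim\frac Tn.\tag{11}$$
The first bound follows from (1) with $|\theta|\asymp T^{-2}$ and a union bound. For the second, Doob's inequality gives $\mathbb P(S_i^*>\delta_n)\lesssim1/(\Lambda\delta_n^2)=\delta_n^3$. For the third, $n\xi_i^21\{|\xi_i|\le1\}$ is conditionally sub-exponential by (1). Its sum therefore exceeds a large multiple of $T$ with probability at most $B^{-2}$.

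By (2), there is a constant $M_0$ such that, for $j\le l\le\zeta\wedge\bar L$,
$$\Big|x_i(l)-x_i(j)-\sum_{j\le t<l}b(x_i(t))\Big|\le M_0/T.\tag{12}$$
In particular, $x_i\ge-2M_0/T$.

Fix $M\ge4M_0$. Let $\tau_i$, the *escape time*, be the first layer with $|x_i|\ge M/T$. If $\tau_i\le\zeta\wedge\bar L$, then $x_i(\tau_i)=(M+o(1))/T$. Induction using (12) and the monotonicity of $b$ gives
$$f^j(M/2T)\le x_i(\tau_i+j)\le f^j(2M/T).$$
Starting from $x\in(0,1]$, the iteration of $f$ reaches $1$ in $O(1/x)$ steps. After that, its increments fall short of $2\log\gamma$ by a summable amount. Thus, for $\tau_i\le l\le\zeta\wedge\bar L$,
$$-CT/M\le x_i(l)-2(l-\tau_i)\log\gamma\le1,\tag{13}$$
with $C$ independent of $M$.

A sample with $S_i^*\le\delta_n$ keeps $|x_i|\lesssim\delta_n/T$. Indeed, its accumulated noise and errors are $O(\delta_n/T)$, and while this bound holds its accumulated drift is $O(\delta_n^2/T)$. By (11), all samples that have not escaped contribute $O((1+M^2)\delta_n^2/T^2)=o(\eta)$ to $\langle qd^2\rangle$. Therefore
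$$\zeta<\infty\quad\Longrightarrow\quad\frac1B\sum_{i:\tau_i\le\zeta}q_i(\zeta)\ge\eta/2.\tag{14}$$

### C.2. Counting the Escapes

**Lemma 4.** *Fix $t,\delta>0$ with $tT\le\bar L$. For every sufficiently large fixed $M$, w.h.p.*
$$\#\{i:\tau_i\le tT\wedge\zeta\}\le B^{1-t^{-3}+\delta}.$$
*If $t>1$, then w.h.p. either $\zeta\le tT$ or $\#\{i:\tau_i\le tT\}\ge B^{1-t^{-3}-\delta}$.*

*Proof.* Put $X_i=aTx_i$. Before $\tau_i\wedge\zeta$,
$$X_i(l+1)-X_i(l)=X_i(l)^2/T+aT\xi_i(l)+o(1/T).\tag{15}$$
Define
$$\mu=\frac{\Gamma_0}t,\qquad p(X)=\sqrt{X^4+\mu^4}-X^2,\qquad U(X)=\int_0^Xp,\qquad\nu=\frac n{a^2s^2T^3}=\frac{6\Lambda}{\Gamma_0^4}.$$
Then $p^2+2pX^2=\mu^4$. Integrating the identity $(y\sqrt{1+y^4})'=3\sqrt{1+y^4}-2/\sqrt{1+y^4}$ gives $U(\infty)=\frac23\Gamma_0\mu^3$. Hence
$$\nu\big(U(\infty)-\mu^4t/2\big)=\Lambda/t^3.\tag{16}$$

*Upper bound.* Use the tilt $\theta_i(l)=p(X_i(l))/(as^2T^2)$ for $l<\tau_i\wedge\zeta$, and zero afterwards. Suppose $\tau_i\le tT\wedge\zeta$. By (11), the squared increments in (15) sum to $O(1/T+T^3/n)=o(1)$. Taylor expansion gives
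$$U(X_i(\tau_i))=\sum_{l<\tau_i}p(X_i)\big(X_i^2/T+aT\xi_i\big)+o(1).$$
By Lemma 3(a) and $p^2+2pX^2=\mu^4$,
$$\log D_i=\nu\Big(U(X_i(\tau_i))-\frac{\mu^4\tau_i}{2T}+o(1)\Big).$$
Since $X_i(\tau_i)\ge aM$, (16) makes this at least $(t^{-3}-\delta/2)\Lambda$ for large $M$. Markov's inequality gives $\langle D_i\rangle\le B^{\delta/2}$ w.h.p., and the bound follows.

*Lower bound.* Let $X_*$ solve $\dot X_*=X_*^2+p(X_*)$ with $X_*(0)=0$. It blows up at time $\Gamma_0/\mu=t$. Choose $t'<t$ with $X_*(t')=aM+1$. Use the tilt
$$\theta_i(l)=\frac{p(X_*(l/T))}{as^2T^2}\qquad\text{for }l<t'T\wedge\tau_i\wedge\zeta.$$
Along $X_*$ we have $p^2=2p\dot X_*-\mu^4$. By (16), the cost in Lemma 3 satisfies $I\asymp\Lambda$ and
$$I\le(1+o(1))\frac\nu2\int_0^tp(X_*)^2=(1+o(1))\Lambda/t^3.$$
While two tilts are active, $|\rho_{ij}|\lesssim T^{-4/3}=o(1/\Lambda)$.

Under $\mathbb Q_i$, the stopped sum $aT\sum_{j<l}\xi_i(j)$ has a martingale part of variance $O(T^3/n)=o(1)$. With probability tending to one, it stays within $o(1)$ of $\int_0^{l/T}p(X_*)$ until the tilt stops. Call this event $\mathcal G_i$.

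On $\mathcal G_i$, (15) and the discrete Gronwall inequality give $X_i(l)=X_*(l/T)+o(1)$ up to that time. If $\zeta>tT$, this forces $\tau_i\le\lceil t'T\rceil\le tT$. Lemma 3(b) completes the proof. ∎

### C.3. Completion of the Proof

**Part (1).** Take $\bar L=\lceil(1+\delta)T\rceil$ with $\delta$ small, and then take $M$ large. By Lemma 4, a fraction at most $B^{-3/4}$ of the samples escape by $\zeta\wedge\bar L$. If $\zeta<\tau$, the sum in (14) is at most $4B^{-3/4}$. This is $o(\eta)$, because $B\ge n$ and $\eta\gtrsim n^{-2/3}$. Hence $\zeta\ge\tau$ w.h.p.

Lemma 4 with $t=1-\delta$ shows that no sample escapes by $(1-\delta)T\wedge\zeta$. So $\tau>(1-\delta)T$.

If $\tau>\bar L$, then $\zeta=\infty$, and some sample escapes by $(1+\delta/2)T$. For large $M$, (13) makes its scale exceed $2$ at layer $\bar L$, a contradiction. Letting $\delta\to0$ proves part (1).

**Part (2).** Take $\bar L=L$. The condition $\ell<\ell_*$ says exactly that
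$$\min_{t>0}\big\{c_*t^{-3}-2(\ell-t)\log\gamma\big\}>0.$$
Divide $[0,L]$ into a large fixed number of equal intervals $[l_j,l_{j+1}]$. By Lemma 4 and (13), the sum in (14) is at most
$$\sum_j\exp\Big(-\frac{c_*n}{l_{j+1}^3}+\delta\Lambda+2(L-l_j)\log\gamma+1\Big).$$
For a fine partition and small $\delta$, this is $e^{-\Omega(n^{1/4})}=o(\eta)$. Thus $\zeta=\infty$ w.h.p.

At layer $L$, an escaped sample has $\log_\gamma r_i=L-\tau_i+O(T/M)$, and every other sample has $r_i=1+o(1)$. W.h.p. all $|g_{ci}(L)|$ are $O(\sqrt\Lambda)$, and every sample has at least $n/2$ rows with $|g_{ci}(L)|\ge1/2$. Up to a factor of two, $N_L(u)$ therefore lies between the fractions of samples that escape by the times
$$L-\log_\gamma u\pm O(T/M).$$
Apply Lemma 4, and let $M\to\infty$ and $\delta\to0$ after $n\to\infty$. This gives the tail formula. Applying Lemma 4 on either side of $t=1$, together with (13), gives the largest scale. ∎

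## D. Proof of Theorem 3

In both settings, layer $L$ is $o(1)$-regular w.h.p., so all but a vanishing fraction of the scales tend to one. The rows are conditionally independent. By Chebyshev's inequality, $\|Z\|_F^2/(nB)\to1$, and the fraction of entries in any fixed interval tends to its standard Gaussian mass.

A uniform grid of spacing $h$ has variance at most $h^2/4$ per entry, so $h\le1$ is adequate. Conversely, the variance at an entry is at least $h/2$ times its distance from the grid. If $h\ge10$, one of $[-3,-2]$ and $[2,3]$ has distance at least one from the grid. The relative variance is then at least $ch$ for an absolute $c>0$. Hence
$$\mathsf b_{\rm uni}=\log_2\|Z\|_\infty+O(1).$$
Standard bounds on Gaussian maxima give, w.h.p.,
$$\sqrt{\log n}\,\max_ir_i\lesssim\|Z\|_\infty\lesssim\sqrt\Lambda\,\max_ir_i.$$
Parts (1) and (2) follow from Theorems 1 and 2, using $(\Lambda/A)^{1/(4\kappa)}=\gamma^{L-L_0}$.

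For part (3), the grid $0,\pm1,\pm2,\pm4,\dots$ covers the tensor with $O(\log\|Z\|_\infty)$ intervals. Its variance at $z$ is at most $(1+z^2)/4$, so it is adequate.

Finally, the entries of column $i$ are $O(r_i\sqrt\Lambda)$. A uniform grid with $O(\sqrt\Lambda)$ intervals covers them with spacing at most $r_i$. The total variance is then at most $\sum_inq_i/4=nB/4$, which is adequate. ∎
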